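# Thin Subdictionaries of Compactly Supported Wavelets and Sinusoids Represent All Sufficiently Smooth Functions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose a function on the circle is to be built from only $O(2^{\alpha j})$ of the wavelets at level $j$ and only $O(2^{\beta j})$ of the sinusoids in the $j$th dyadic band, where $0<\alpha,\beta<1$. Which functions can be built? A count of degrees of freedom suggests very few, and for Meyer wavelets no such selection of atoms is even complete.**

**We prove that compactly supported orthonormal wavelets behave differently. Let the wavelet have exactly $p$ vanishing moments, let $\alpha+\beta>1$, and put**
$$s_2=\frac{p+(1-\alpha)/2}{\alpha+\beta-1}-p .$$
**For $s>s_2$, one fixed selection of atoms represents *every* mean-zero function in the Sobolev space $H^s$ exactly, with square-summable coefficients. For $0\le s<s_2$, a generic function in $H^s$ has no such representation, even if the atoms are chosen to suit it. When $\beta\le\alpha$ we also find the critical smoothness for absolutely summable coefficients.**

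**It follows that every mean-zero $L^2$ function is determined by a fixed set of $2^{j/2+o(j)}$ wavelet and Fourier coefficients per level. For Haar and Daubechies wavelets the exponent $1/2$ cannot be lowered. Thus the square-root threshold for ideal atomic decomposition is also, in the exponent, the threshold for completeness.**

***Index Terms*—Atomic decomposition, Cantor measure, completeness, metric entropy, overcomplete representation, uncertainty principle, vanishing moments, wavelet analysis.**

## I. Introduction

Wavelets and sinusoids are suited to different kinds of signals, and it is common to merge them into one dictionary. Donoho and Huo [5] showed that the resulting ambiguity disappears under a level-wise sparsity condition. If a function is a superposition of Meyer wavelets and high-frequency sinusoids, with at most $c\,2^{j/2}$ atoms at each level $j$, then it has only one such decomposition, and $\ell^1$ minimization finds it.

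That result concerns functions assumed to have a level-wise sparse decomposition. We ask how restrictive the assumption is. *Which functions can be written using a vanishing fraction of the atoms at each level?*

For Meyer wavelets it is very restrictive. The sinusoids in one dyadic band interact with only a few wavelet levels. A vanishing fraction of the atoms therefore imposes $o(2^j)$ linear conditions on the $2^{j+1}$-dimensional space of trigonometric polynomials in band $j$, and some such polynomial is orthogonal to all the selected atoms. For compactly supported wavelets all levels interact, although weakly. We show that this weak interaction changes the answer entirely.

### A. Thin Subdictionaries

Throughout, $\psi$ is a real orthonormal wavelet from a dyadic multiresolution analysis $(V_j)$ of $L^2(\mathbf R)$, with compactly supported scaling function and wavelet [4]. It has exactly $p\ge1$ vanishing moments:
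$$\int x^m\psi=0\quad(0\le m<p),\qquad \int x^p\psi\neq0 .$$
The Haar wavelet has $p=1$. After an integer shift, $\psi$ is supported in $[0,L]$ with $L$ an integer.

On the circle $\mathbf R/\mathbf Z$, let $\psi_\lambda$, for $\lambda=(j,l)$ with $j\ge0$ and $0\le l<2^j$, be the periodization of $2^{j/2}\psi(2^jx-l)$. It is supported on the arc $I_\lambda=2^{-j}[l,l+L]$. Let $e_n(x)=e^{2\pi inx}$, $n\ne0$, and say that $e_n$ has level $j$ if $2^j\le|n|<2^{j+1}$. Both families are orthonormal bases for the space $L^2_0$ of mean-zero functions. We write $H^s$ for the mean-zero functions with
$$\|f\|_{H^s}^2=\sum_{n\neq 0}|n|^{2s}|\hat f(n)|^2<\infty .$$

A *subdictionary* is a pair $(T,W)$, with $T$ a set of wavelet indexes and $W$ a set of nonzero frequencies. Let $T_j,W_j$ be their parts at level $j$. We call $(T,W)$ *$(\alpha,\beta)$-thin* if, for some $B$,
$$|T_j|\le B2^{\alpha j},\qquad |W_j|\le B2^{\beta j},\qquad j\ge0. \tag{1.1}$$
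Always $0<\alpha,\beta<1$. An *$\ell^q$ decomposition* of $f$ in $(T,W)$ is an identity in $L^2$
$$f=\sum_{\lambda\in T}a_\lambda\psi_\lambda+\sum_{n\in W}b_ne_n,\qquad a,b\in\ell^q, \tag{1.2}$$
where $q=1$ or $2$. Put
$$\delta=\alpha+\beta-1,\qquad \nu_2=p+\frac{1-\alpha}2,\qquad \nu_1=p+\frac12,$$
and, when $\delta>0$,
$$s_q=\frac{\nu_q}{\delta}-p. \tag{1.3}$$

### B. The Critical Smoothness

*Theorem I.1:* Let $\alpha+\beta>1$ and $s>s_2$. There is a subdictionary with
$$|T_j|\le 2^{\alpha j},\qquad |W_j|\le 2^{\beta j}$$
in which every $f\in H^s$ has an $\ell^2$ decomposition. The coefficients depend linearly and boundedly on $f$. The subdictionary may be taken to contain no atoms below any prescribed level.

*Theorem I.2:* Let $\alpha+\beta>1$ and $0\le s<s_2$. The functions having an $\ell^2$ decomposition in *some* $(\alpha,\beta)$-thin subdictionary form a set of first Baire category in $H^s$. If $\alpha+\beta\le1$, this holds for every $s\ge0$.

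So adapting the atoms to the signal does not lower the critical smoothness. As an example, take Haar wavelets and $\alpha=\beta=\gamma$. Every function in $H^1$ has a thin $\ell^2$ decomposition when $\gamma>7/9$, and a generic one has none when $\gamma<7/9$. The critical smoothness depends on the wavelet only through $p$, and more vanishing moments make it larger.

There is a parallel result for the norm used in Basis Pursuit.

*Theorem I.3:* Let $\alpha+\beta>1$ and $\beta\le\alpha$. Then Theorems I.1 and I.2 hold with $\ell^1$ and $s_1$ in place of $\ell^2$ and $s_2$.

As $\alpha,\beta\to1$, $s_1$ tends to $1/2$, the classical Sobolev threshold for absolute convergence of Fourier series.

### C. Relation to the Uncertainty Principle

Call a subdictionary *complete* if its span is dense in $L^2_0$. Equivalently, each $g\in L^2_0$ is determined by its inner products with the selected atoms.

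*Theorem I.4:*

a) There is a complete subdictionary with $|T_j|+|W_j|\le 2^{j/2+o(j)}$.

b) Suppose $|\hat\psi(\xi)|\le C/|\xi|$, as holds for Haar and Daubechies wavelets [4, Ch. 7]. There is $c>0$ such that no subdictionary with $|T_j|+|W_j|\le c\,2^{j/2}$ for all $j$ is complete. Moreover, every $\ell^1$ decomposition in such a subdictionary is the unique minimizer of $\|a\|_1+\|b\|_1$ among decompositions in the full dictionary.

Part a) requires no sparsity or smoothness of $g$. Part b) is a routine variant of the argument in [5], included to show that a) has the right exponent.

We also obtain an exact multiscale counterpart of the picket fence sequence of [5], [6].

*Theorem I.5:* If $\alpha+\beta>1$, some nonzero $f\in L^2_0$ has $O(2^{\alpha j})$ nonzero wavelet coefficients and $O(2^{\beta j})$ nonzero Fourier coefficients at level $j$. For the Haar wavelet, no such $f$ exists if $\alpha+\beta<1$, whatever the implied constants.

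### D. Amplified Aliasing

Here is an informal account of $s_2$. Take a comb of $R=N^\alpha$ teeth, each of width $1/N$ and with $p$ vanishing moments. Modulate the heights of the teeth at a low frequency $n$ of size $K$. The spectrum lies in $n+R\mathbf Z$, and most of the energy is carried by about $N/R$ high frequencies. A small part, of relative amplitude $(K/N)^p(R/N)^{1/2}$, is aliased down to $n$ itself. Subtracting the high frequencies and amplifying what is left produces $e_n$.

All modulations of size $K$ can share the same teeth. Together they need $KN/R$ frequencies, which fits the budget $N^\beta$ when $K\le N^\delta$. At $K=N^\delta$ the amplification is $K^{s_2}$.

The difficulty is that a compactly supported tooth has infinitely many harmonics, and amplification makes its spectral tail large. We overcome this by making the teeth Cantor functions. For the converse we show that thin decompositions have too little metric entropy to do better, even when all choices of atoms are counted.

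### E. Earlier Work

The square-root condition of [5] has been sharpened [7], and relaxed for random supports [2]. For flat unitary matrices with randomly sampled rows, random supports of linear size can now be recovered [3]. Level-wise sparsity also underlies the sampling theory of [1]. These results concern signals assumed to be sparse. Gribonval and Nielsen [8] proved Bernstein inequalities for blockwise incoherent dictionaries, which generalize the block-diagonal setting of [5].

The closest results we know come from harmonic analysis. Kozma and Olevskii [10] represent every measurable function by a trigonometric series with a fixed spectrum close to the squares. There the convergence is almost everywhere, and the coefficients cannot in general be square summable. Their device of giving each low frequency its own arithmetic progression is a precedent for Section III. Nazarov and Olevskii [12] construct a function on the line with support of finite measure and spectrum of density zero. The Fourier uniqueness theorems of [14], [11] determine a smooth, decaying function from discrete samples of it and of its transform, at or above a critical density. In Theorem I.4 a) the samples are a vanishing fraction of two orthonormal bases.

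We also borrow two standard tools: the mean-square decay of Fourier transforms of Cantor measures [16], and Maurey's empirical method [13], in the form used for Fourier matrices in [15]. Both are proved below as needed. We know of no earlier result on the representation problem of Theorems I.1–I.3.

### F. Contents

Section II constructs the teeth, and Section III proves the existence statements in Theorems I.1 and I.3. Section IV establishes an $L^1$ uncertainty inequality, from which Section V derives the converse statements. Section VI proves Theorems I.4 and I.5. Section VII discusses stability and the remaining cases.

## II. A Cantor Tooth

We use the convention $\hat\kappa(\xi)=\int\kappa(x)e^{-2\pi i\xi x}dx$.

*Lemma II.1:* Let $0<d_0<d_1<1$ and let $P\ge1$ be an integer. There are a real function $\kappa$ of bounded variation, supported in $[0,L]$, and a function $\omega:\mathbf R\to[0,1]$ with the following properties.

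K1. $\kappa$ is orthogonal to $V_0$.

K2. $|\hat\kappa(\xi)|\ge c|\xi|^p$ near $\xi=0$, for some $c>0$.

K3. $\kappa$ is locally constant off a compact set $Z$ which, for each $X\ge1$, can be covered by $CX^{d_1}$ intervals of length $1/X$.

K4. $|\hat\kappa(\xi)|\le C(1+|\xi|)^{-1}\omega(\xi)^P$.

K5. For all real $\xi_0$, all $0<h\le1$ and all $X\ge1$,
$$\sum_{\xi\in\xi_0+h\mathbf Z,\ |\xi|\le X}\omega(\xi)\le Ch^{-1}X^{1-d_0}.$$

*Proof:* Choose integers $D$ and $Q\ge2$ with $Q^{d_0}\le D$ and $2PD\le Q^{d_1}$. Let $\mu_0$ be the law of $\sum_{t\ge1}Y_tQ^{-t}$, where the digits $Y_t$ are independent and uniform on $\{0,\dots,D-1\}$. Let $\mu$ be the $2P$-fold convolution power of $\mu_0$. It is the law of a similar sum with digits less than $2PD$. Hence, for each $k$, its support is covered by $Q^{kd_1}$ intervals of length $Q^{-k}$.

We first check K5 for $|\hat\mu_0|^2$. Let $k$ be least with $Q^k\ge2X$. Let $g$ be the density of $\sum_{t\le k}Y_tQ^{-t}$ plus an independent uniform variable on $[0,Q^{-k}]$. Then $g$ is supported in $[0,1]$ and
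$$\|g\|_2^2=(Q/D)^k\le CX^{1-d_0}.$$
For $|\xi|\le X$ the transform of the uniform variable has modulus at least $2/\pi$, so $|\hat\mu_0(\xi)|\le\frac\pi2|\hat g(\xi)|$. Parseval's identity on $[0,1/h]$ gives
$$\sum_m|\hat g(\xi_0+mh)|^2=h^{-1}\|g\|_2^2,$$
which proves the required bound.

Next, let $y_1,\dots,y_m$ be a real basis for the finite-dimensional space of restrictions of $V_0$ to $[0,L]$, and let $y_0=x^p$. These $m+1$ functions are linearly independent, because $\psi$ is orthogonal to $y_1,\dots,y_m$ but not to $y_0$. By density, there are step functions $\chi_0,\dots,\chi_m$, compactly supported in $(0,L)$, for which the matrix $(\int\chi_ky_l)$ is invertible.

Let $\mu_\tau$ be the image of $\mu$ under $x\mapsto\tau x$. For small $\tau\in(0,1)$, the functions $\chi_k*\mu_\tau$ are still supported in $(0,L)$ and still give an invertible matrix. So there is a step function $\chi$ such that $\kappa=\chi*\mu_\tau$ is supported in $(0,L)$ and obeys
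$$\int\kappa y_0=1,\qquad \int\kappa y_l=0\quad(1\le l\le m).$$

This gives K1. It also gives K2, since the entire function $\hat\kappa$ vanishes at the origin to order at most $p$. The derivative of $\kappa$ is a finite combination of translates of $\mu_\tau$, which gives bounded variation and K3. Finally, K4 and K5 hold with $\omega(\xi)=|\hat\mu_0(\tau\xi)|^2$. □

The point of the convolution power is that $P$ can be as large as we like while $d_0,d_1$ stay fixed. Then $\hat\kappa$ is extremely small outside a thin set of frequencies.

## III. Construction of the Subdictionary

Fix $q\in\{1,2\}$ and $s>s_q$, with $\beta\le\alpha$ if $q=1$. Choose, in this order:

- $\theta>1/\delta$ with $\theta\nu_q-p<s$;
- $d_0,d_1$ with $1-\beta<d_0<d_1<\alpha$;
- $\eta>0$ with $\eta<\delta-1/\theta$ and $1-d_0+\eta\le\beta$;
- an integer $P$ with $P\eta\ge p+s+2$.

Take $\kappa,\omega$ from Lemma II.1. Let $j_0$ be a large integer. In this section the constants $C$ do not depend on $j_0$.

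### A. The Combs

For $k\ge0$ let $\Omega_k=\{n:2^k\le|n|<2^{k+1}\}$, and put
$$J_k=j_0+\lceil\theta k\rceil,\qquad N_k=2^{J_k},\qquad R_k=2^{\lfloor\alpha J_k\rfloor}.$$
Since $\theta>1/\alpha>1$, the $J_k$ are strictly increasing. For large $j_0$ and all $k$, we have $R_k\ge2^{k+2}$ and $N_k/R_k>L$, and K2 applies at $n/N_k$ for $n\in\Omega_k$. Note also that $2^k\le N_k^{1/\theta}$.

For $n\in\Omega_k$, write $N=N_k$, $R=R_k$, and define the periodic function
$$u_n(x)=\frac{N}{R\,\hat\kappa(n/N)}\sum_{r\in\mathbf Z}e^{2\pi inr/R}\,\kappa\big(N(x-r/R)\big). \tag{3.1}$$
Its teeth have disjoint supports. Summing a geometric series gives
$$\hat u_n(m)=\begin{cases}\hat\kappa(m/N)/\hat\kappa(n/N),& m\equiv n \pmod R,\\ 0,&\text{else.}\end{cases} \tag{3.2}$$
In particular $\hat u_n(n)=1$ and $\hat u_n(0)=0$. By K2,
$$|\hat\kappa(n/N)|^{-1}\le C(N/2^k)^p. \tag{3.3}$$

### B. The Wavelets Used

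Since $N/R$ is an integer, K1 shows that each tooth is orthogonal to $V_{J_k}$. So $u_n$ has no wavelet coefficients at levels below $J_k$. At a level $j\ge J_k$, the coefficient at $\lambda$ vanishes unless $I_\lambda$ meets
$$\bigcup_r\,(r/R_k+Z/N_k),$$
because otherwise $u_n$ is constant on $I_\lambda$. This set is the same for all $n\in\Omega_k$. By K3, the number of arcs at level $j$ meeting it is at most
$$CR_k2^{d_1(j-J_k)}\le C2^{\alpha j}2^{-(\alpha-d_1)(j-J_k)}.$$
Let $T$ collect these indexes $\lambda$ over all $k$. Summing over those $k$ with $J_k\le j$ gives $|T_j|\le C2^{\alpha j}$.

### C. The Sinusoids Used

For $n\in\Omega_k$ put
$$W^{(n)}=\{m\ne n:\ m\equiv n\ (\mathrm{mod}\ R),\ \ \omega(m/N)>(N+|m|)^{-\eta}\},$$
and let $W=\bigcup_nW^{(n)}$. Every $m\in W^{(n)}$ has $|m|>R/2$. Therefore, for $X\le N$,
$$|W^{(n)}\cap[-X,X]|\le CX/R\le CX^\beta N^{-\delta}.$$
For $X>N$, K5 with $h=R/N$ gives
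$$|W^{(n)}\cap[-X,X]|\le CX^\eta\,\frac NR\Big(\frac XN\Big)^{1-d_0}\le CX^\beta N^{\eta-\delta}.$$
Hence
$$|W\cap[-X,X]|\le CX^\beta\sum_kN_k^{1/\theta+\eta-\delta}\le CX^\beta .$$
Thus $(T,W)$ is $(\alpha,\beta)$-thin, with a constant independent of $j_0$. All its atoms have level at least $\alpha j_0-2$.

### D. Removing the Remainder

Write $u_n=e_n+v_n+\rho_n$, where $v_n$ is the part of the Fourier series of $u_n$ on $W^{(n)}$. By K4, (3.2) and (3.3),
$$|\hat\rho_n(m)|\le CN^p(N+|m|)^{-P\eta}\le C(N+|m|)^{-s-2}.$$
So $\|\rho_n\|_{H^s}^2\le CN^{-3}$, and
$$\sum_n\|\rho_n\|_{H^s}^2\le C\sum_k2^kN_k^{-3}\le C2^{-3j_0}.$$
For large $j_0$, the operator $\mathcal Rg=\sum_n\hat g(n)\rho_n$ therefore has norm at most $1/2$ on $H^s$.

Given $f\in H^s$, put
$$g=(I+\mathcal R)^{-1}f,\qquad w_k=\sum_{n\in\Omega_k}\hat g(n)u_n,\qquad u=\sum_kw_k .$$
We check convergence below. The wavelet coefficients of $u$ are supported in $T$. For $m\notin W$,
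$$\hat u(m)=\hat g(m)+\widehat{\mathcal Rg}(m)=\hat f(m).$$
So $f-u$ has spectrum in $W$, and $f=u+(f-u)$ is a decomposition in $(T,W)$.

### E. Size of the Coefficients

Let $g_k$ be the $\ell^2$ norm of $\hat g$ on $\Omega_k$, so that $g_k\le2^{1-ks}\|f\|_{H^s}$. The members of $\Omega_k$ are distinct modulo $R_k$, so the corresponding $u_n$ are orthogonal. From (3.1) and (3.3),
$$\|w_k\|_2\le C(N/R)^{1/2}(N/2^k)^pg_k\le CN^{\nu_2}2^{-kp}g_k. \tag{3.4}$$

For $q=1$ we need two more estimates. The function $w_k$ consists of $R$ disjoint teeth, so by Cauchy–Schwarz its total variation is at most $C(RN)^{1/2}\|w_k\|_2$. Since $\int\psi=0$, the wavelet coefficients of any function at level $j$ have $\ell^1$ norm at most $C2^{-j/2}$ times its total variation. Summing over $j\ge J_k$,
$$\sum_\lambda|\langle w_k,\psi_\lambda\rangle|\le CR^{1/2}\|w_k\|_2\le CN^{\nu_1}2^{-kp}g_k. \tag{3.5}$$
On the Fourier side, K4 and K5, summed over dyadic ranges, give $\sum_{m\equiv n}|\hat\kappa(m/N)|\le CN/R$. Hence
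$$\sum_m|\hat w_k(m)|\le C2^{k/2}(N/R)(N/2^k)^pg_k\le CN^{\nu_1}2^{-kp}g_k. \tag{3.6}$$
The last step uses $2^{k/2}N/R\le CN^{(1+\beta-\alpha)/2}$ and $\beta\le\alpha$.

For either $q$, both coefficient sequences of $w_k$ thus have $\ell^q$ norm at most
$$C2^{j_0\nu_q}\,2^{k(\theta\nu_q-p-s)}\|f\|_{H^s},$$
which is summable in $k$. Also $\|\hat f\|_q\le C\|f\|_{H^s}$, since $s_2>0$ and $s_1>1/2$. We have obtained an $\ell^q$ decomposition depending linearly and boundedly on $f$.

To get the constant $B=1$, run the construction with $\alpha,\beta$ both decreased by the same small amount, keeping $s>s_q$, and take $j_0$ large. This also removes all atoms below any prescribed level. Theorem I.1 and the existence part of Theorem I.3 follow.

## IV. An $L^1$ Uncertainty Inequality

For the converse we integrate $p$ times. Let $\Psi$ be the $p$-fold primitive of $\psi$ that vanishes on the negative half-line. By the vanishing moments, it is supported in $[0,L]$. Let $\Psi_\lambda$ be the periodization of $2^{j/2-jp}\Psi(2^jx-l)$. Then $\Psi_\lambda$ is supported on $I_\lambda$, and
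$$\Psi_\lambda^{(p)}=\psi_\lambda,\qquad\|\Psi_\lambda\|_1\le C2^{-j(p+1/2)}.$$
If $\|a\|_q\le B$ and $a$ has at most $B2^{\alpha j}$ nonzero entries at each level $j$, Hölder's inequality gives
$$\sum_{\lambda:\ j\ge J}|a_\lambda|\,\|\Psi_\lambda\|_1\le C2^{-J\nu_q},\qquad J\ge0. \tag{4.1}$$

Let $\mathcal Y$ be the space of all $p$-fold primitives on $[0,1]$ of restrictions of members of $V_0$. It is a finite-dimensional space of continuous functions.

*Lemma IV.1:* There are a finite family $\mathcal H\subset C_c^\infty(0,1)$ and constants $\eta_0>0$, $C$ with the following property. If $w\in L^1[0,1]$ agrees with a member of $\mathcal Y$ outside a set $E$ of measure at most $\eta_0$, then
$$\int_0^1|w|\le C\sum_{h\in\mathcal H}\Big|\int wh\Big|+C\int_E|w|. \tag{4.2}$$

*Proof:* Choose $\mathcal H$ so that $\sum_h|\int yh|$ is a norm on $\mathcal Y$. If $w=y$ off $E$, equivalence of norms gives
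$$\|y\|_\infty\le C_0\sum_h\Big|\int yh\Big|\le C_0\sum_h\Big|\int wh\Big|+C_1\int_E|w|+C_1|E|\,\|y\|_\infty .$$
Take $\eta_0=1/(2C_1)$, absorb the last term, and use $\int|w|\le\|y\|_\infty+\int_E|w|$. □

For a given $N$ define the seminorm
$$\|z\|_*=\max_{|n|\le N^2}|\hat z(n)|\le\|z\|_1 .$$

*Theorem IV.2:* Let $\delta>0$ and $q\in\{1,2\}$. Fix $B$ and an integer $r\ge1$. Let $N=2^J$ with $J$ a positive multiple of $r$, and let $1\le K\le N$. Suppose $(T,W)$ obeys (1.1), and that
$$z=\sum_{\lambda\in T}a_\lambda\Psi_\lambda,\qquad\|a\|_q\le B,$$
has spectrum in $[-K,K]\cup W$. Then
$$\|z\|_1\le CN^{1/(2r)}(N^\delta+K^\alpha)^{1/2}\|z\|_*+CN^{-\nu_q}, \tag{4.3}$$
where $C$ depends only on $\psi,\alpha,\beta,B,r$.

*Proof:* Let $y$ be the part of the sum at levels below $J$. By (4.1), $\|z\|_1\le C$ and $\|z-y\|_1\le CN^{-\nu_q}$.

*Step 1: Exceptional sets.* A *cell* of level $j$ is a dyadic interval of length $2^{-j}$; we ignore endpoints. For $t=0,\dots,r$ put $j_t=tJ/r$, and let $E_t$ be the union of the arcs $I_\lambda$, $\lambda\in T$, with $j_t\le j<J$. Then $|E_t|\le C2^{-(1-\alpha)j_t}$.

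Call a cell $I$ of level $j_t$ *crowded* if $|I\cap E_t|>\eta_0|I|$. Let $F_t$ be the union of $E_t$ and the crowded cells of level $j_t$. Then
$$|F_t|\le(1+1/\eta_0)|E_t|\le C2^{-(1-\alpha)j_t}.$$
Also, $y$ vanishes off $F_0$, and $F_r$ is empty.

For $t<r$, let $G_t$ be the union of the crowded cells of level $j_t$ and the arcs $I_\lambda$, $\lambda\in T$, with $j_t\le j<j_{t+1}$. It is a union of cells of level $j_{t+1}$, and
$$G_t\subset F_t\subset G_t\cup E_{t+1}.$$

*Step 2: Passing to finer scales.* Put $M=2^{j_{t+1}}$. For a cell $I=[l/M,(l+1)/M]$ and $h\in\mathcal H$, let $h_I(x)=h(Mx-l)$. Define
$$S_t(w)=\sum_{h\in\mathcal H}\ \sum_{I\subset G_t}\Big|\int wh_I\Big|,$$
where $I$ runs over cells of level $j_{t+1}$.

Outside $E_{t+1}$, the function $y$ equals the sum of its terms of level below $j_{t+1}$. On any such cell $I$, that sum is a rescaled member of $\mathcal Y$. So Lemma IV.1 applies on each uncrowded cell $I\subset G_t$. The crowded ones lie in $F_{t+1}$. Hence
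$$\int_{F_t}|y|\le CS_t(y)+C\int_{F_{t+1}}|y|.$$
We iterate this $r$ times and use $S_t(y)\le S_t(z)+C\|z-y\|_1$. The result is
$$\|z\|_1\le C\sum_{t<r}S_t(z)+CN^{-\nu_q}. \tag{4.4}$$

*Step 3: Using the spectrum.* For the cell with index $l$,
$$\int zh_I=\frac1M\sum_n\hat z(n)\,\hat h(-n/M)\,e^{2\pi inl/M}.$$
Apply Parseval's identity in $l$ modulo $M$, and then Cauchy–Schwarz within each residue class of $n$. Since $\hat h$ decays rapidly, with $A=2p+4$ we get
$$\sum_I\Big|\int zh_I\Big|^2\le\frac CM\sum_n|\hat z(n)|^2(1+|n|/M)^{-A}.$$

Split the last sum into three parts.

- Frequencies $|n|\le K$ contribute at most $C\min(K,M)\|z\|_*^2$.
- Frequencies in $W$ with $|n|\le N^2$ contribute at most $CM^\beta\|z\|_*^2$.
- Frequencies $|n|>N^2$ contribute at most $CN^{2-A}\le CN^{-2\nu_q}$.

There are $M|G_t|$ cells in $G_t$, so Cauchy–Schwarz gives
$$S_t(z)^2\le C|G_t|\big(\min(K,M)+M^\beta\big)\|z\|_*^2+CN^{-2\nu_q}.$$
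Finally, $|G_t|\le CN^{1/r}M^{\alpha-1}$, while $M^{\alpha-1}\min(K,M)\le K^\alpha$ and $M^{\alpha-1+\beta}\le N^\delta$. Substituting in (4.4) proves (4.3). □

The constant in (4.3) does not depend on where the atoms are. This will let us compare decompositions drawn from different subdictionaries.

## V. Necessity of the Smoothness Condition

We first record the form of Maurey's argument that we need.

*Lemma V.1:* Let $N\ge2$ and $1\le m\le N$ be integers. Any family of functions with $L^1$ diameter at most $\rho$ can be split into at most $N^{Cm}$ classes, each of $\|\cdot\|_*$ diameter at most $C\rho\sqrt{(\log N)/m}$.

*Proof:* After translation and scaling we may assume $\|z\|_1\le1$ throughout the family. For $z\ne0$, draw $x$ with density $|z|/\|z\|_1$ and put $\zeta=\|z\|_1z(x)/|z(x)|$. Then $|\zeta|\le1$, and $\hat z(n)$ is the expectation of $\zeta e^{-2\pi inx}$.

By Hoeffding's inequality and a union bound, some average over $m$ draws is within $C\sqrt{(\log N)/m}$ of $\hat z(n)$ for all $|n|\le N^2$. Round each $x$ to a multiple of $N^{-3}$, and the real and imaginary parts of each $\zeta$ to multiples of $N^{-1}$. This changes the average by $O(1/N)$. There are at most $(CN^5)^m$ rounded averages, and we classify $z$ by the one obtained. □

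*Proof of Theorem I.2 and of the converse in Theorem I.3:* Let $\delta>0$ and $0\le s<s_q$. For each integer $B\ge1$, let $\mathcal S_B$ be the set of $f\in H^s$ having a decomposition (1.2) that obeys (1.1) and $\|a\|_q,\|b\|_q\le B$.

This set is closed. Given a convergent sequence in it, pass to a subsequence along which the coefficients converge coordinatewise, hence weakly in $\ell^2$. The identity (1.2), the norm bounds and the counts all survive in the limit. So it suffices to show that $\mathcal S_B$ has empty interior.

Suppose otherwise. Since $\mathcal S_B-\mathcal S_B\subset\mathcal S_{2B}$, the set $\mathcal S_{2B}$ contains a closed ball of some radius $\rho_0>0$ about the origin. Choose $\epsilon>0$ with
$$\alpha\le1-3\epsilon,\qquad \nu_q(1-3\epsilon)/\delta\ge s+p+\epsilon,$$
and fix an integer $r\ge1/(\epsilon\delta)$. Let $N=2^J$ be large, with $J$ a multiple of $r$, and put
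$$K=\lfloor N^{\delta/(1-3\epsilon)}\rfloor .$$
Then $N^\delta\le K\le N$.

For each sign vector $\sigma\in\{\pm1\}^K$, the function
$$f_\sigma=\rho_0K^{-s-1/2}\sum_{n=1}^K\sigma_ne_n$$
lies in $\mathcal S_{2B}$. Choose a corresponding decomposition, with wavelet coefficients $a(\sigma)$ and frequency set $W(\sigma)$. Put $z_\sigma=\sum_\lambda a_\lambda(\sigma)\Psi_\lambda$. Then
$$(2\pi in)^p\,\hat z_\sigma(n)=\hat f_\sigma(n),\qquad n\notin W(\sigma). \tag{5.1}$$

Each difference $z_\sigma-z_{\sigma'}$ satisfies the hypotheses of Theorem IV.2, with $4B$ in place of $B$. Our choices give
$$N^{1/r}\le K^\epsilon,\qquad N^\delta+K^\alpha\le CK^{1-3\epsilon},\qquad N^{-\nu_q}\le K^{-s-p-\epsilon}.$$
So, with $\Delta_0=K^{-s-p-1/2}$,
$$\|z_\sigma-z_{\sigma'}\|_1\le CK^{1/2-\epsilon}\big(\|z_\sigma-z_{\sigma'}\|_*+\Delta_0\big). \tag{5.2}$$

Consider a set of sign vectors whose functions $z_\sigma$ have $\|\cdot\|_*$ diameter $\Delta$. Bound their $L^1$ diameter by (5.2), apply Lemma V.1 with $m=\lceil K^{1-\epsilon}\rceil$, and keep the class containing the most sign vectors. We keep a fraction at least $\exp(-CK^{1-\epsilon}\log K)$. For large $K$, the new $\|\cdot\|_*$ diameter is at most
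$$CK^{-\epsilon/2}\sqrt{\log K}\,(\Delta+\Delta_0)\le K^{-\epsilon/3}(\Delta+\Delta_0).$$

We start with all $2^K$ sign vectors, for which $\Delta\le C$ by (4.1). After a number of repetitions independent of $K$, we reach a set $\Sigma$ with
$$|\Sigma|\ge2^K\exp(-CK^{1-\epsilon}\log K),\qquad \Delta\le3K^{-\epsilon/3}\Delta_0. \tag{5.3}$$

Now suppose $\sigma_n\ne\sigma'_n$ for some $n\notin W(\sigma)\cup W(\sigma')$. By (5.1),
$$|\hat z_\sigma(n)-\hat z_{\sigma'}(n)|\ge2\rho_0(2\pi)^{-p}\Delta_0 .$$
For large $K$ this cannot happen with $\sigma,\sigma'\in\Sigma$. Any two members of $\Sigma$ therefore differ in at most $CK^\beta$ places, and
$$|\Sigma|\le\exp(CK^\beta\log K).$$
This contradicts (5.3).

Finally, if $\alpha+\beta\le1$, increase $\beta$ to just above $1-\alpha$. This enlarges the class of thin subdictionaries and makes $s_q$ as large as we please. □

## VI. The Square-Root Threshold

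*Proof of Theorem I.4 a):* Let $n_1,n_2,\dots$ list each nonzero integer infinitely often. At step $t$, apply Theorem I.1 with $\alpha=\beta=\frac12+\frac1{t+2}$, using only levels above all those used so far. Keep finitely many atoms whose span comes within $1/t$ of $e_{n_t}$. The union over $t$ is complete and obeys the stated bound. □

For the remaining statements, assume $|\hat\psi(\xi)|\le C/|\xi|$. Since also $|\hat\psi(\xi)|\le C|\xi|$, a wavelet at level $j$ and a sinusoid at level $k$ obey
$$|\langle\psi_\lambda,e_n\rangle|=2^{-j/2}|\hat\psi(n/2^j)|\le C2^{-j/2}2^{-|j-k|}. \tag{6.1}$$

*Proof of Theorem I.4 b):* For small $c$, summing (6.1) over levels gives
$$\sup_n\sum_{\lambda\in T}|\langle\psi_\lambda,e_n\rangle|\le\tfrac14,\qquad \sup_\lambda\sum_{n\in W}|\langle\psi_\lambda,e_n\rangle|\le\tfrac14. \tag{6.2}$$
Let $(a,b)$ be an $\ell^1$ decomposition of zero in the full dictionary. Taking inner products with the selected atoms gives
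$$\sum_T|a_\lambda|\le\tfrac14\|b\|_1,\qquad\sum_W|b_n|\le\tfrac14\|a\|_1.$$
So a nonzero null vector has less than half its $\ell^1$ norm on $(T,W)$. By the triangle inequality, adding it to a decomposition in $(T,W)$ strictly increases the $\ell^1$ norm.

Next, adjoin to $T$ one new wavelet at a level so high that (6.2) still holds with $1/2$ in place of $1/4$. By Schur's test, the Gram matrix of the enlarged family is within $1/2$ of the identity in operator norm. The new wavelet is therefore outside the closed span of the original family. □

*Proof of Theorem I.5:* If $\alpha+\beta>1$, use Theorem I.1 to write $e_1=u+v$, with $u$ the wavelet part and $1\notin W$. Then $\hat u(1)=1$, the wavelet coefficients of $u$ lie in $T$, and its spectrum lies in $W\cup\{1\}$. This does not use (6.1).

Now take the Haar wavelet, let $\delta<0$, and let $f$ obey the two counts. Write $a_\lambda$ for its Haar coefficients. Suppose $|\hat f(n)|\le C|n|^{-t}$ for some $t\in[0,1]$; this is true for $t=0$. Since $|\beta-t|<1$, (6.1) gives
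$$|a_\lambda|\le C2^{-j/2}\sum_k2^{(\beta-t)k-|j-k|}\le C2^{-j/2}2^{(\beta-t)j}. \tag{6.3}$$
Using (6.1) again, for $n$ at level $k$,
$$|\hat f(n)|\le C\sum_j2^{(\delta-t)j-|j-k|}\le C2^{-t'k},\qquad t'=\min(1,\,t+|\delta|/2).$$
After finitely many repetitions we reach $t=1$. Then (6.3) gives
$$\sum_\lambda2^{j/2}|a_\lambda|\le C\sum_j2^{\delta j}<\infty.$$
Hence the distributional derivative $f'$ is a finite, purely atomic measure. Its Fourier coefficients are bounded and vanish outside a set of density zero. Wiener's lemma [9] states that the sum of the squared moduli of the atoms of a measure equals the limiting mean square of its Fourier coefficients. So $f'=0$, and $f=0$. □

## VII. Discussion

### A. Stability

Theorem I.1 has a dual form. For $s>s_2$ and the subdictionary constructed there, pairing $g\in L^2_0$ with (1.2) gives
$$\|g\|_{H^{-s}}^2\le C\Big(\sum_{\lambda\in T}|\langle g,\psi_\lambda\rangle|^2+\sum_{n\in W}|\hat g(n)|^2\Big). \tag{7.1}$$
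Conversely, by the Hahn–Banach theorem, (7.1) implies that every $f\in H^s$ has an $\ell^2$ decomposition in $(T,W)$. By Theorem I.2, it therefore fails for every $(\alpha,\beta)$-thin subdictionary when $0\le s<s_2$. So $s_2$ is also the critical number of derivatives lost in recovering an arbitrary signal from thinly sampled coefficients.

Our decompositions are not a compression scheme. They express low frequencies through cancellation among atoms at much higher frequencies. They do show that, above the square-root exponent, level-wise sparsity cannot identify the components of a signal. Every sufficiently smooth mean-zero function has thin decompositions beginning at arbitrarily fine levels.

### B. Remaining Cases

We have not decided the endpoint $s=s_q$, or the critical smoothness for $\ell^1$ decompositions when $\beta>\alpha$. We do not know whether the $o(j)$ in Theorem I.4 a) can be replaced by $O(1)$. The nonexistence statement in Theorem I.5 uses the piecewise constant form of the Haar wavelet, and we have not extended it to other compactly supported wavelets.
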